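# SHARP WORST-CASE RESIDUAL RATES FOR LONG CYCLIC SYSTEMS OF VARIATIONAL INEQUALITIES WITH A COMMON CONVEX TERM AND FOR PERIODICALLY FORCED GRADIENT FLOWS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cyclic iteration for a solvable system of $m$ generalized equilibrium problems. The problems share one convex function, or one convex constraint, and are coupled by $\beta$-inverse-strongly monotone mappings with parameter $\mu\le\beta$. We determine, up to absolute constants, the largest possible residual after $n$ sweeps. It is expressed through $m$, $n$, the initial distance $R$ to a solution, the ratio $\ell=m\mu/\beta$, and the dispersion $\sigma$ of the mappings at the solution. For $R,\ell,\sigma\le1$, the residual tends to zero uniformly in $m$, and its exact worst-case order is $(\log n)^{-1/2}$. Letting $m\to\infty$, we obtain a rate of asymptotic regularity in the Baillon–Haraux theorem on periodically forced convex gradient flows that have a periodic solution. The worst-case order is $(\log n)^{-1/2}$ for square-integrable forcing. For forcing of $L^2$-Hölder order $0<s<1/2$, the rate is $O(n^{-s})$ and the exponent is optimal. Even for sinusoidal forcing, no uniform rate is better than $n^{-1/2}$.

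**Key Words and Phrases:** Systems of variational inequalities, generalized equilibrium problems, inverse-strongly monotone mappings, asymptotic regularity, periodic forcing, sweeping process.

**2020 Mathematics Subject Classification:** 47J25, 47H09, 49J40, 47H05, 34G25.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Ceng, Ansari, Schaible and Yao [7] introduced a pair of coupled generalized equilibrium problems on $C$. They identified its solutions with the fixed points of a product $\Gamma$ of two forward–backward mappings, and approximated them by an averaged and anchored iteration. We ask how fast the iteration of $\Gamma$ settles down when two problems are replaced by arbitrarily many.

Let $\varphi:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, with $\operatorname{dom}\varphi\subset C$. Let $B_1,\dots,B_m:C\to H$ be $\beta$-inverse-strongly monotone, that is,
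$$\langle B_ix-B_iy,x-y\rangle\ge\beta\|B_ix-B_iy\|^2,\qquad \forall x,y\in C.$$
We allow $\beta=\infty$, which means that the $B_i$ are constant. Fix a real number $\mu$ with $0<\mu\le\beta$. The problem is to find $\bar x_1,\dots,\bar x_m=\bar x_0\in\operatorname{dom}\varphi$ such that, for $i=1,\dots,m$,
$$\varphi(y)-\varphi(\bar x_i)+\langle B_i\bar x_{i-1},y-\bar x_i\rangle+\frac1\mu\langle\bar x_i-\bar x_{i-1},y-\bar x_i\rangle\ge0,\qquad\forall y\in C.\tag{1.1}$$
Put $J=(I+\mu\partial\varphi)^{-1}$. Then (1.1) says that $\bar x_i=J(I-\mu B_i)\bar x_{i-1}$. Its solutions therefore correspond to the fixed points $\bar x=\bar x_0$ of the *sweep*
$$\Gamma=J(I-\mu B_m)\cdots J(I-\mu B_1).$$
We study the iteration and its residuals
$$x_{n+1}=\Gamma x_n,\qquad d_n=\|x_{n+1}-x_n\|,\qquad x_0\in C.\tag{1.2}$$

**Special Cases.** (1) For $m=2$ and $\varphi$ finite on $C$, we recover the system of [7] with equal parameters and with both bifunctions equal to $\varphi(y)-\varphi(x)$.

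(2) For the indicator function of $C$, we obtain the general system of variational inequalities
$$\langle\mu B_i\bar x_{i-1}+\bar x_i-\bar x_{i-1},y-\bar x_i\rangle\ge0,\qquad\forall y\in C,\quad i=1,\dots,m,\tag{1.3}$$
considered for $m=2$ by Ceng, Wang and Yao [8]. Here unequal parameters $\mu_i$ can be absorbed into the $B_i$.

(3) When the $B_i$ are gradients, (1.2) is the cyclic incremental proximal gradient method, observed once per epoch.

(4) For constant $B_i$ and $\mu=1/m$, a sweep is one period of the implicit Euler scheme for
$$\dot x(t)+\partial\varphi(x(t))\ni f(t),\qquad f(t+1)=f(t).\tag{1.4}$$
For an indicator function, (1.4) is equivalent to Moreau's sweeping process [13] with a translating set, a basic model of elastoplasticity under cyclic loading [11].

The standard theory of averaged mappings gives $d_n=O(\sqrt{m/n})$; see [5], and see Reich and Zalas [14] for products of projections. For products of projections onto subspaces, the numerical range estimates of Delyon and Delyon [10] lead to $d_n=o(1/n)$ for fixed $m$; see Badea and Seifert [1]. These estimates give no decay that is uniform in $m$. One cannot count on a minimization principle either, in view of the result of Baillon, Combettes and Cominetti [2] on cycles of projections.

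On the other hand, Baillon and Haraux [4] proved in 1977 a qualitative theorem for the limiting problem (1.4). If $f$ is locally square integrable and a periodic solution exists, then every solution approaches a periodic solution weakly. We know of no general rate for $\|x(t+1)-x(t)\|$ in their setting.

We settle the worst-case order in both problems. Suppose that (1.1) has a solution. Let $R\ge\|x_0-\bar x\|$, let $\bar b=\frac1m\sum_iB_i\bar x_{i-1}$, and put
$$\ell=\frac{m\mu}{\beta}\in[0,m],\qquad \sigma=m\mu\Big(\frac1m\sum_{i=1}^m\|B_i\bar x_{i-1}-\bar b\|^2\Big)^{1/2}.\tag{1.5}$$
These normalizations keep $\ell$ and $\sigma$ bounded when the duration $m\mu$ of a sweep and the size of the data are bounded. Theorems 3.1 and 3.2 show that the largest possible value of $d_n$ is, up to absolute constants,
$$\Phi=\frac Rn+R\min\Big\{1,\sqrt{\frac\ell n}\Big\}+\min\Big\{\frac{kR}n,\ \sigma\sqrt{\frac{k}{n(1+\log k)}}\Big\},\qquad k=\min\{m,n\}.\tag{1.6}$$
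The main point of (1.6) is its last entry. It shows that a rate independent of $m$ exists and that this rate is only logarithmic. Theorem 3.3 gives polynomial rates when the $B_i$ are constant and vary regularly with $i$. Theorem 3.4 transfers the results to (1.4). All the estimates concern the residual, not the distance to a solution, and the extremal examples depend on $n$.

Several ingredients have precedents. Proposition 2.1 quantifies the rigidity behind [4], where two periodic solutions are shown to differ by a constant vector. It uses the three-point inequality from the theory of cyclically monotone and angle-bounded operators [3], in place of the linear sector estimates of [1, 10]. Lemma 2.3 is a discrete form of Brezis's regularizing estimate [6]. Fractional time regularity of the kind used in Lemma 2.4 is known for evolution inequalities; see Savaré [15]. Products of projections onto rotating complex lines, which enter our lower bound, occur in Swartworth et al. [16].

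## 2. Preliminaries

We write $X\lesssim Y$ when $X\le cY$ for an absolute constant $c$, and $X\lesssim_sY$ when $c$ may depend on $s$. Discrete Fourier transforms are unitary, with frequencies $\xi\in(-\pi,\pi]$. The mappings $J$ and $I-J$ are nonexpansive [5]. Throughout this section, (1.1) is assumed to be solvable.

Replacing $\varphi$ by $\mu(\varphi+\langle\bar b,\cdot\rangle)$ and $B_i$ by $\mu(B_i-\bar b)$, we may assume that
$$\mu=1,\qquad\bar b=0,\qquad\beta=m/\ell\ge1,\qquad\sigma^2=m\sum_{i=1}^m\|B_i\bar x_{i-1}\|^2 .$$
Extend $(B_j)$ periodically. The *trajectory* of $x\in C$ is defined by $z_0=x$ and, for $j\ge1$,
$$b_j=B_jz_{j-1},\qquad z_j=J(z_{j-1}-b_j),\qquad u_j=z_j-z_{j-1},\qquad a_j=-u_j-b_j .$$
Thus $a_j\in\partial\varphi(z_j)$, and
$$E(j,t)=\langle a_j-a_t,z_j-z_t\rangle\ge0,\qquad j,t\ge1 .$$
We also put
$$Q=I-\Gamma,\qquad D(x,x')=\|x-x'\|^2-\|\Gamma x-\Gamma x'\|^2,\qquad W(x,x')=\langle Qx+Qx',x-x'\rangle .$$

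If $c_i\in\partial\varphi(y_i)$ for $i=0,1,2$, adding three subgradient inequalities gives
$$\langle c_1-c_0,y_2-y_0\rangle\le\langle c_1-c_0,y_1-y_0\rangle+\langle c_2-c_0,y_2-y_0\rangle.\tag{2.1}$$

For the trajectories of two points $x,x'$, write
$$v_j=z_j-z_j',\qquad w_j=a_j-a_j',\qquad g_j=b_j-b_j',\qquad\delta_j=\langle w_j,v_j\rangle\ge0,$$
and $\dot v_j=v_j-v_{j-1}=-w_j-g_j$.

**Lemma 2.1.** *The sequence $\|v_j\|$ is nonincreasing. With $D=D(x,x')$, we have*
$$\sum_{j=1}^m\delta_j\le\frac D2,\qquad\sum_{j=1}^m\|\dot v_j\|^2\le2D,\qquad\sum_{j=1}^m\|g_j\|^2\le\frac{\ell D}m .$$

*Proof.* Square the identity $v_{j-1}-g_j=v_j+w_j$ and use $2\beta-1\ge\beta$. This gives
$$\|v_{j-1}\|^2-\|v_j\|^2\ge2\delta_j+\|w_j\|^2+\beta\|g_j\|^2,$$
where the last term is absent if $\beta=\infty$. Sum over $j$. $\square$

In particular, $d_n$ and $\|x_n-\bar x\|$ are nonincreasing, $d_n\le2R$, and $\sigma$ does not depend on the choice of the solution.

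For an integer $1\le h\le m$, define
$$e_h(x)=\frac m{h^2}\sum_{\substack{1\le j<t\le m\\ t-j<h}}E(j,t)+(h-1)\sum_{j=1}^m\|u_j\|^2,\qquad V(x)=m\sum_{j=1}^m\big(\|a_j\|^2+\|u_j\|^2\big).$$
Note that $e_1=0$. The next result replaces the factor $m$ of the standard theory by $m/h+\ell$, at the cost of the error $e_h$.

**Proposition 2.1.** *Let $1\le h\le m$ and $x,x',x''\in C$. Let $\Delta$ be the diameter of $\{x,x',x''\}$, and put $\mathbf D=D(x,x')+D(x',x'')+D(x'',x)$. Then*
$$\|Qx-Qx'\|^2\lesssim\Big(\frac mh+\ell\Big)D(x,x')+e_h(x)+e_h(x'),\tag{2.2}$$
$$|W(x,x')+W(x',x'')+W(x'',x)|\lesssim\Big(\frac mh+\ell\Big)\mathbf D+\Delta\sqrt{\ell\mathbf D}+e_h(x)+e_h(x')+e_h(x'').\tag{2.3}$$

*Proof.* Apply (2.1) to $(z_j,z_j',z_t)$ and to $(z_j',z_j,z_t')$, and add. We obtain
$$-\langle w_j,v_t-v_j\rangle\le2\delta_j+E(j,t)+E'(j,t).\tag{2.4}$$
This inequality compares different steps of a sweep, so it relies on their having the same $\varphi$.

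Consider a block $\mathcal I=\{i+1,\dots,t\}$ of at most $h$ indices, and put $\omega=\max_{i\le l\le t}\|v_t-v_l\|$. We have
$$\|v_t-v_l\|^2=\sum_{j=l+1}^t\big(2\langle\dot v_j,v_t-v_j\rangle+\|\dot v_j\|^2\big).$$
By (2.4),
$$\omega^2\le\sum_{j\in\mathcal I}\big(4\delta_j+\|\dot v_j\|^2+2E(j,t)+2E'(j,t)\big)+2\omega\sum_{j\in\mathcal I}\|g_j\| .$$
Consequently,
$$\|v_t-v_i\|^2\lesssim\sum_{j\in\mathcal I}\big(\delta_j+\|\dot v_j\|^2+h\|g_j\|^2+E(j,t)+E'(j,t)\big).\tag{2.5}$$

Choose a residue class modulo $h$ uniformly at random, and cut $\{1,\dots,m\}$ after each index in that class. At most $2m/h$ blocks end at a cut. There may also be a final block of at most $h-1$ indices. Put
$$\operatorname{Len}(v)=\sum_{\text{blocks }\mathcal I}\Big\|\sum_{j\in\mathcal I}\dot v_j\Big\| .$$
For $j\le t\le m$ with $t-j<h$, the first cut at or after $j$ is $t$ with probability $1/h$. Use (2.5) on the blocks ending at a cut, and the Cauchy–Schwarz inequality on the final block. Lemma 2.1 then gives
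$$\mathbb E\operatorname{Len}(v)^2\lesssim\Big(\frac mh+\ell\Big)D(x,x')+e_h(x)+e_h(x').\tag{2.6}$$
Since $\|Qx-Qx'\|=\|v_m-v_0\|\le\operatorname{Len}(v)$, this proves (2.2).

For (2.3), let $v,w,g,\delta$ now belong to the pair $(x,x'')$, and let $v',w',g',\delta'$ belong to $(x',x'')$. The sum of the three values of $W$ equals
$$\langle Qx'-Qx'',v_0\rangle-\langle Qx-Qx'',v_0'\rangle=\sum_{j=1}^m\big(\langle\dot v_j,v_j'\rangle-\langle\dot v_j',v_j\rangle\big)-\sum_{1\le i<j\le m}\big(\langle\dot v_j,\dot v_i'\rangle-\langle\dot v_j',\dot v_i\rangle\big).\tag{2.7}$$
By (2.1), the numbers $\delta_j+\delta_j'-\langle w_j,v_j'\rangle$ and $\delta_j+\delta_j'-\langle w_j',v_j\rangle$ are nonnegative. Their difference is bounded by their sum, so
$$|\langle w_j,v_j'\rangle-\langle w_j',v_j\rangle|\le\delta_j+\delta_j'+\langle w_j-w_j',v_j-v_j'\rangle .$$
By Lemma 2.1, the first sum in (2.7) therefore has modulus at most $\mathbf D/2+2\Delta\sqrt{\ell\mathbf D}$.

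In the second sum, pairs of indices from different blocks contribute at most $\operatorname{Len}(v)\operatorname{Len}(v')$ in modulus. Pairs from the same block contribute at most
$$\frac{h-1}2\sum_{j=1}^m\big(\|\dot v_j\|^2+\|\dot v_j'\|^2\big)\lesssim e_h(x)+e_h(x')+e_h(x'').$$
Take expectations and use (2.6). $\square$

The errors $e_h$ cannot be large at many dyadic scales. This is the source of the logarithm in (1.6).

**Lemma 2.2.** *For every $x\in C$, we have $\sum_he_h(x)\lesssim V(x)$, where $h$ runs over the powers of two in $[1,m]$.*

*Proof.* Summing geometric series, we see that it suffices to show
$$\sum_{1\le j<t\le m}\frac{E(j,t)}{(t-j)^2}\lesssim\Big(\sum_{j=1}^m\|a_j\|^2\Big)^{1/2}\Big(\sum_{j=1}^m\|u_j\|^2\Big)^{1/2}.\tag{2.8}$$
For this proof only, extend $(z_j,a_j)_{j=1}^m$ to a $2m$-periodic sequence by the reflection $j\mapsto2m+1-j$. All its terms lie in the graph of $\partial\varphi$, so $E$ remains nonnegative. The left side of (2.8) is thus at most
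$$\sum_{r\ge1}\frac1{r^2}\sum_{j\bmod 2m}E(j,j+r)=\sum_\xi\Big(\sum_{r\ge1}\frac{|1-e^{\mathrm ir\xi}|^2}{r^2}\Big)\operatorname{Re}\langle\hat a(\xi),\hat z(\xi)\rangle .$$
The inner sum is at most $\sum_r\min\{\xi^2,4/r^2\}\lesssim|\xi|\lesssim|1-e^{\mathrm i\xi}|$. The Cauchy–Schwarz inequality and Parseval's identity give (2.8). $\square$

**Lemma 2.3.** *For every $x\in C$,*
$$V(\Gamma x)\lesssim\|Qx\|^2+\sigma^2+\ell\big(\|x-\bar x\|^2-\|\Gamma^3x-\bar x\|^2\big).$$

*Proof.* Put $Z=\sum_{j=1}^{3m}\|b_j\|^2$ and $d=\|Qx\|+2\sqrt{mZ}$. By Lemma 2.1,
$$mZ\le6\sigma^2+2\ell\big(\|x-\bar x\|^2-\|\Gamma^3x-\bar x\|^2\big).$$
It is therefore enough to prove that $V(\Gamma x)\lesssim d^2$.

Since $x-Jx\in\partial\varphi(Jx)$ and $\varphi(J^mx)\le\varphi(Jx)$, we have $\langle x-Jx,J^mx-Jx\rangle\le0$. Hence
$$\|x-Jx\|\le\|x-J^mx\|\le\|Qx\|+\sum_{j=1}^m\|b_j\| .$$
As $a_1=(I-J)(x-b_1)$, it follows that $\|a_1\|\le d$.

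For $1\le i\le m$, we have $\|z_{i+2m}-z_i\|\le2d$. By convexity,
$$\sum_{j=i+1}^{i+2m}\langle a_j,u_j\rangle\ge\varphi(z_{i+2m})-\varphi(z_i)\ge-2d\|a_i\| .$$
Using $a_j+u_j=-b_j$, we obtain
$$Y_i:=\sum_{j=i+1}^{2m}\big(\|a_j\|^2+\|u_j\|^2\big)-Z\le4d\|a_i\| .$$
Now $V(\Gamma x)=m(Y_m+Z)$, so we may assume that $Y_m>0$. Then $d>0$, and the numbers $y_i=Y_i/(16d^2)$ are positive, with $y_1\le1/4$. For $2\le i\le m$, the inequality $Y_{i-1}-Y_i\ge\|a_i\|^2$ gives $y_{i-1}\ge y_i+y_i^2$. Therefore
$$\frac1{y_i}-\frac1{y_{i-1}}\ge\frac1{1+y_i}\ge\frac45 .$$
Thus $mY_m\le20d^2$. $\square$

Fix an integer $N\ge1$ and an orbit (1.2). For real $K\ge1$, put
$$\mathcal E(K)=\min\Big\{\sum_{n=1}^{2N}e_h(x_n)+Ne_h(\bar x):\ 1\le h\le m,\ \frac mh\le2K\Big\}.$$
If $K\ge m$, we can take $h=1$. If $K<m$, at least $\lfloor\log_2(2K)\rfloor$ powers of two are admissible. Lemmas 2.2 and 2.3 give
$$\mathcal E(K)=0\ \ (K\ge m),\qquad\quad\mathcal E(K)\lesssim\frac{N(d_0^2+\sigma^2)+\ell R^2}{1+\log K}\ \ (K\ge1).\tag{2.9}$$
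Regular data allow a better estimate.

**Lemma 2.4.** *Suppose that the $B_i$ are constant, that $0<s<1/2$, and that*
$$m\sum_{i=1}^m\|B_{i+r}-B_i\|^2\le\Lambda^2(r/m)^{2s},\qquad1\le r\le m.$$
*Then $\mathcal E(K)\lesssim_sN(d_0^2+\Lambda^2)K^{-2s}$ for $1\le K\le N$.*

*Proof.* We may assume that $K<m$ and $\Lambda>0$. Averaging the hypothesis over $r$ gives $\sigma\le\Lambda$. Put $\Theta=d_0^2+\Lambda^2$, and consider the trajectory of $x_0$. By Lemma 2.3, the sum of $\|a_j\|^2+\|u_j\|^2$ over any $m$ consecutive indices $j>m$ is $O(\Theta/m)$. Since
$$|\varphi(z_j)-\varphi(z_{j-1})|\le(\|a_{j-1}\|+\|a_j\|)\|u_j\|,$$
we also have $|\varphi(z_t)-\varphi(z_j)|\lesssim\Theta/m$ whenever $m<j<t\le j+m$.

Let $\mathcal I=\{m+1,\dots,(2N+1)m\}$. For $1\le r\le m$, put
$$(A_ru)_j=\frac1r\sum_{i=1}^ru_{j+i}=\frac{z_{j+r}-z_j}r .$$
By convexity,
$$\langle a_j,u_j-(A_ru)_j\rangle\ge\varphi(z_j)-\varphi(z_{j-1})-\frac{\varphi(z_{j+r})-\varphi(z_j)}r .$$
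Sum over $j\in\mathcal I\setminus\{m+1\}$. The right side telescopes to $O(\Theta/m)$, and the omitted term on the left has the same order. Hence
$$\sum_{j\in\mathcal I}\langle u_j+b_j,u_j-(A_ru)_j\rangle\lesssim\Theta/m.\tag{2.10}$$
Next, $a_j=-u_j-b_j$, and the increments of $j\mapsto z_{j+r}-z_j$ are $u_{j+r}-u_j$. Therefore
$$\frac1r\sum_{j\in\mathcal I}E(j,j+r)\le-\sum_{j\in\mathcal I}\langle b_{j+r}-b_j,(A_ru)_j\rangle+\frac{\|z_{m+r}-z_m\|^2}{2r},\tag{2.11}$$
and the last term is $O(\Theta/m)$.

Regard $u$ and $b$ as sequences on the cyclic group $\mathcal I$ of order $2Nm$. This changes only the last $r$ values of $A_ru$. By the Cauchy–Schwarz inequality, the sums containing $A_ru$ in (2.10) and (2.11) change by $O(\Theta/m)$. Put
$$\Pi(r)=\sum_\xi\min\{1,r|\xi|\}\,\|\hat b(\xi)\|\,\|\hat u(\xi)\|,\qquad\gamma(r)=\frac{N\Theta}m\Big(\frac rm\Big)^{2s}.$$
The symbol of $I-A_r$ has modulus $O(\min\{1,r|\xi|\})$. Its real part is $\frac1r\sum_{i=1}^r(1-\cos i\xi)\ge0$, and this is bounded below by a positive absolute constant when $|\xi|\ge1/r$. Thus (2.10), (2.11) and the hypothesis give
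$$\sum_{|\xi|\ge1/r}\|\hat u(\xi)\|^2+\frac1r\sum_{j\in\mathcal I}E(j,j+r)\lesssim\Pi(r)+\frac\Theta m,\qquad\sum_{|\xi|\ge1/r}\|\hat b(\xi)\|^2\lesssim\gamma(r).\tag{2.12}$$

Let $\Xi$ be the maximum of $\Pi(r)/\gamma(r)$ over the integers $r\in[m/N,m]$. In this range $\Theta/m\le\gamma(r)$. The sequence $b$ is $m$-periodic with mean zero, so $\hat b(\xi)=0$ for $|\xi|<1/m$. Decompose the frequencies dyadically and apply (2.12) with $r_i=\min\{2^ir,m\}$. Since $2s<1$, we get
$$\Pi(r)\lesssim\sqrt{1+\Xi}\,\sum_{i\ge0}2^{-i}\gamma(r_i)\lesssim_s\sqrt{1+\Xi}\;\gamma(r).$$
Hence $\Xi\lesssim_s1$.

Take $h=\lceil m/K\rceil$. As $\Pi$ is nondecreasing, (2.12) yields
$$\sum_{n=1}^{2N}e_h(x_n)\lesssim m\Pi(h)+\Theta+\frac{N\Theta h}m\lesssim_sN\Theta K^{-2s}.$$
The same estimate applies to the constant orbit $\bar x$. $\square$

We now pass from single sweeps to long orbits.

**Proposition 2.2.** *Suppose that $N\ge\ell$, and put $M=1+\sqrt{\ell N}$. Let $L\in[1,N]$ be a power of two, and choose $K_p\ge1$ for $p=1,2,4,\dots,L$. Then*
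$$Nd_N^2\lesssim Rd_0+\frac{(K_L+M)R^2}L+\sum_{p=1,2,4,\dots,L}\Big((K_p+M)\,p\,d_0^2+\frac{\mathcal E(K_p)}p\Big).\tag{2.13}$$

*Proof.* Put $S_p=\sum_{n=1}^NW(x_n,x_{n+p})$. Note that $\ell\le M$. Telescoping gives
$$\sum_{n\ge1}D(x_n,x_{n+p})\le\min\{p^2d_0^2,4R^2\},\qquad\sum_{n\ge1}D(x_n,\bar x)\le R^2.\tag{2.14}$$
At level $p$, we use Proposition 2.1 with an $h$ that attains $\mathcal E(K_p)$.

First, $W(x_n,x_{n+1})\ge d_n^2-\frac12\|Qx_n-Qx_{n+1}\|^2$. By (2.2),
$$Nd_N^2-S_1\lesssim(K_1+M)d_0^2+\mathcal E(K_1).\tag{2.15}$$

Next, let $2p\le L$. Since $|W(x_n,x_{n+p})|\le2pd_0^2$, the sum $\sum_{n=1}^NW(x_{n+p},x_{n+2p})$ differs from $S_p$ by at most $4p^2d_0^2$. Sum (2.3) over the triples $(x_n,x_{n+p},x_{n+2p})$, $1\le n\le N$. Their diameters are at most $2pd_0$. By (2.14), the terms $\Delta\sqrt{\ell\mathbf D}$ add up to $O(p^2d_0^2\sqrt{\ell N})$. As $W$ is antisymmetric, we obtain
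$$\frac{S_p}p-\frac{S_{2p}}{2p}\lesssim(K_p+M)\,p\,d_0^2+\frac{\mathcal E(K_p)}p.\tag{2.16}$$

Finally, sum (2.3) over the triples $(x_n,x_{n+L},\bar x)$, whose diameters are at most $2R$. The sum of $W(x_n,\bar x)-W(x_{n+L},\bar x)$ telescopes to $2L$ terms, each of modulus at most $Rd_0$. Hence
$$\frac{S_L}L\lesssim Rd_0+\frac{(K_L+M)R^2+\mathcal E(K_L)}L.\tag{2.17}$$
Add (2.15), (2.17) and all the inequalities (2.16). $\square$

**Lemma 2.5.** *Let $\Psi:[1,\infty)\to[0,\infty)$ be nonincreasing, with $\Psi(N)\le2\Psi(2N)$. Suppose that $d_1\le c\Psi(1)$ and that $d_{2N}\le\frac14d_N+c\Psi(N)$ for every integer $N\ge1$. Then $d_n\le8c\Psi(n)$ for all $n\ge1$.*

*Proof.* Induction gives $d_N\le4c\Psi(N)$ for powers of two. If $N\le n<2N$, then $d_n\le d_N\le8c\Psi(2N)\le8c\Psi(n)$. $\square$

**Lemma 2.6.** *Let $K,n\ge1$ be integers, $0<\kappa\le1/2$ and $0<\psi\le\pi/2$. Put $\lambda=(1-\kappa+\kappa e^{-\mathrm i\psi})^K$. If $K\kappa\psi\le1/2$ and $nK\kappa\psi^2\le1/2$, then $|\lambda^{n+1}-\lambda^n|\gtrsim K\kappa\psi$.*

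*Proof.* We have $|1-\kappa+\kappa e^{-\mathrm i\psi}|^2\ge1-\kappa\psi^2$, so $|\lambda|^{2n}\ge1/2$. The argument of $1-\kappa+\kappa e^{-\mathrm i\psi}$ has modulus between $\kappa\psi/2$ and $2\kappa\psi$. Thus $K\kappa\psi/2\le|\arg\lambda|\le1$, and $|1-\lambda|\ge\sin|\arg\lambda|$. $\square$

## 3. Main Results

We first bound the residual from above, and then show that every term of the bound is needed.

**Theorem 3.1.** *Let $\varphi$ be proper, convex and lower semicontinuous, with $\operatorname{dom}\varphi\subset C$. Let $B_1,\dots,B_m:C\to H$ be $\beta$-inverse-strongly monotone, and let $0<\mu\le\beta$. Suppose that (1.1) has a solution with $\|x_0-\bar x\|\le R$. Then the sequence (1.2) satisfies $d_n\lesssim\Phi$ for all $n\ge1$, where $\Phi$ is given by (1.5) and (1.6). In particular, for every $m$,*
$$\|x_{n+1}-x_n\|\lesssim\frac Rn+R\sqrt{\frac\ell n}+\frac\sigma{\sqrt{1+\log n}}.\tag{3.1}$$

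*Proof.* For $T\ge1$, put
$$\theta(T)^2=\frac{\min\{m,T\}}{T\,(1+\log\min\{m,T\})}.$$
The function $\theta$ is nonincreasing, $T\theta(T)^2$ is nondecreasing, and $\theta(T)^2\le1/(1+\log T)$. With $M=1+\sqrt{\ell N}$, define
$$\Psi_1(N)=\frac{(m+M)R}N,\qquad\Psi_2(N)=\frac{MR}N+\sigma\theta(N).$$
Since $d_n\le2R$, it suffices to prove that $d_n\lesssim\Psi_i(n)$ for $i=1,2$. We shall show that, with an absolute constant $c$,
$$d_N\le\tfrac14d_0+c\Psi_i(N),\qquad N\ge1.\tag{3.2}$$
Applying (3.2) to the orbit starting at $x_N$ and using Lemma 2.5 then finishes the proof. Let $\varepsilon\in(0,1)$ be a small absolute constant, and put $T=\varepsilon N$.

Consider $i=1$. If $T<m+M$, then $d_N\le2R\le2\Psi_1(N)/\varepsilon$. Otherwise $\ell\le N$. Let $L$ be the largest power of two not exceeding $T/(m+M)$, and take every $K_p=m$. By (2.9) and (2.13),
$$d_N^2\lesssim\varepsilon d_0^2+\varepsilon^{-1}\Psi_1(N)^2 .$$
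For small $\varepsilon$, this gives (3.2).

Consider $i=2$. If $T<Me^{1/\varepsilon}$, the bound $d_N\le2R$ again suffices. Otherwise $\ell\le N$ and $\theta(T)^2\le\varepsilon$. Let $L$ be the largest power of two not exceeding $T/M$, and take
$$K_p=m\quad\text{if }p\le T/m,\qquad\quad K_p=\sqrt{T/p}\quad\text{if }p>T/m .$$
Since $T/L<2M$, we have $K_L\le2M$. Summing geometric series gives $\sum_p(K_p+M)p\lesssim T$.

Only the levels $p>T/m$ contribute to $\sum_p\mathcal E(K_p)/p$. For these, the numbers $y=T/p$ form a geometric progression of ratio two in $[1,\min\{m,T\}]$. By (2.9),
$$\frac1N\sum_p\frac{\mathcal E(K_p)}p\lesssim\Big(d_0^2+\sigma^2+\frac{\ell R^2}N\Big)\frac1T\sum_y\frac y{1+\log y}\lesssim\Big(d_0^2+\sigma^2+\frac{\ell R^2}N\Big)\theta(T)^2 .$$
We have $\theta(T)^2\le\min\{\varepsilon,\varepsilon^{-1}\theta(N)^2\}$ and $\ell R^2/N\le(MR/N)^2$. Hence (2.13) yields
$$d_N^2\lesssim\varepsilon d_0^2+\varepsilon^{-1}\Psi_2(N)^2 .$$
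The implied constant does not depend on $\varepsilon$, so (3.2) follows for small $\varepsilon$. $\square$

**Theorem 3.2.** *Let $m,n\ge1$, $R,\sigma\ge0$ and $0\le\ell\le m$. There exist a solvable system of variational inequalities (1.3) in a Euclidean space and a starting point, with parameters at most $R,\ell,\sigma$, such that $d_n\gtrsim\Phi$.*

*Proof.* We may assume that $R>0$. It is enough to attain each of the three terms of (1.6) separately. We take $\mu=1/m$ and regard complex spaces as real Hilbert spaces.

*The first term.* Let $C\subset\mathbb C$ be the disc of radius $R/2$ about $0$. Put $\varepsilon=1/(m(n+1))$ and $\mu B_i\equiv-\varepsilon R/2$. Then $\bar x=R/2$ is a solution, and both parameters in (1.5) vanish. Start at $x_0=\mathrm iR/2$. At a boundary point of argument $\vartheta\in[\pi/2-1,\pi/2]$, one step lowers the argument by
$$\arctan\frac{\varepsilon\sin\vartheta}{1+\varepsilon\cos\vartheta}\in[\varepsilon/4,\varepsilon].$$
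The argument stays in this interval for $n+1$ sweeps. Hence $d_n\gtrsim R/n$.

*The second term.* Put $\ell'=\min\{\ell,n\}$. If $\ell'<1/n$, the first example suffices. Otherwise take $C=\mathbb C$ and
$$\mu B_ix=\kappa(1-e^{-\mathrm i\psi})x,\qquad\kappa=\frac{\ell'}{2m},\qquad\psi=(\ell'n)^{-1/2}.$$
The parameters (1.5) are $\ell'$ and $0$. With $x_0=R$, Lemma 2.6 for $K=m$ gives $d_n\gtrsim R\sqrt{\ell'/n}$.

*The third term.* We may assume that $\sigma>0$ and $k\ge8$, since otherwise the first example suffices. Put
$$K=\lfloor k/2\rfloor,\qquad q=\lfloor\log_2K\rfloor,\qquad\kappa=\frac K{80n},\qquad\zeta=e^{2\pi\mathrm i/K},$$
$$\rho=\min\Big\{R,\frac\sigma{300\sqrt{\kappa q}}\Big\},\qquad\alpha=\rho\sqrt\kappa,\qquad\delta=\frac{2\pi\alpha}K .$$
For $j\in\mathbb Z/K\mathbb Z$, define
$$\nu_j=\big(\zeta^{2^lj}\big)_{l=0}^{q-1},\qquad y_j=3\pi\alpha\big(2^{-l}\zeta^{2^lj}\big)_{l=0}^{q-1},\qquad\mathbf e_j=\big(\sqrt{1-\kappa},\sqrt\kappa\,\zeta^j\big).$$
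Let $\mathcal L_j=\mathbb C\mathbf e_j\subset\mathbb C^2$. In $H=\mathbb C^q\times\mathbb C^2$, put
$$G_j(y,v)=\langle\nu_j,y-y_j\rangle+\operatorname{dist}(v,\mathcal L_j),\qquad C=\bigcap_j\{G_j\le0\}.$$
We shall use constant mappings $B_i$ to move $y$ around the points $y_j$ in such a way that $v$ is projected successively onto the lines $\mathcal L_j$.

Let $t\ne j$, and let $\vartheta\in[2\pi/K,\pi]$ be the angle between $\zeta^t$ and $\zeta^j$. Some $l\in\{0,\dots,q-1\}$ satisfies $\pi/2<2^l\vartheta\le\pi$. Hence
$$\langle\nu_t,y_t-y_j\rangle=3\pi\alpha\sum_{l=0}^{q-1}2^{-l}(1-\cos2^l\vartheta)\ge3\alpha\vartheta .$$
If $v\in\mathcal L_j$ and $\|v\|\le\rho$, then $\operatorname{dist}(v,\mathcal L_t)\le\rho\|\mathbf e_j-\mathbf e_t\|\le\alpha\vartheta$. For such $v$, we conclude that
$$G_j(y_j,v)=0,\qquad G_t(y_j,v)\le-2\delta\quad(t\ne j).\tag{3.3}$$

Consider the vectors
$$F_j=\big(y_j-y_{j-1}-\delta\nu_j/q,\ 0\big),\qquad F_j'=\big((1+1/q)\,\delta\nu_j,\ 0\big).$$
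To *apply* a vector means to divide it into equal parts, add the parts one at a time, and project onto $C$ after each addition. Let $v\in\mathcal L_{j-1}$ with $\|v\|\le\rho$, and put $v'=P_{\mathcal L_j}v$. We claim that applying $F_j$ and then $F_j'$ takes $(y_{j-1},v)$ to $(y_j,v')$, whatever the numbers of parts.

Write $v=v'+\tau_0'\mathbf n$, where $\mathbf n\perp\mathcal L_j$ is a unit vector and $0\le\tau_0'\le\delta$. Use the coordinates $(\tau,\tau')$ for the point
$$(y_j-\tau\nu_j/q,\ v'+\tau'\mathbf n).$$
At this point $G_j=|\tau'|-\tau$. By (3.3) and $|\langle\nu_t,\nu_j\rangle|\le q$, the triangle $0\le\tau'\le\tau\le\delta$ lies in $C$. The vector $F_j$ moves $(y_{j-1},v)\in C$ to the point $(\delta,\tau_0')$ of this triangle. By convexity, no projection acts on the way.

The parts of $F_j'$ lower $\tau$ by a total of $(q+1)\delta$. Suppose that a part moves a point of the triangle to a point with $\tau<\tau'$. The set $\{G_j\le0\}$ is a translate of the orthogonal product of a circular cone and a subspace. The projection onto it replaces both coordinates by
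$$\frac{\max\{0,\tau+q\tau'\}}{q+1}.$$
The resulting point lies in the triangle, so it is also the projection onto $C$. Thus the trajectory stays in the triangle, and $\tau+q\tau'$ falls by the amount of each push until it reaches $0$. Its initial value is at most $(q+1)\delta$. The final point is therefore $(\tau,\tau')=(0,0)$, which proves the claim.

Divide $F_1,F_1',\dots,F_K,F_K'$ into $m$ parts altogether, each vector into at least $\lfloor m/(2K)\rfloor\ge m/(4K)$ equal parts. Let $-\mu B_1,\dots,-\mu B_m$ be these parts in order. Each of the $2K$ vectors has norm at most $11\delta\sqrt q$, so
$$\|B_i\|\le44K\delta\sqrt q\le300\rho\sqrt{\kappa q}\le\sigma.\tag{3.4}$$
Since $P_{\mathcal L_j}\mathbf e_{j-1}=(1-\kappa+\kappa\bar\zeta)\mathbf e_j$, the claim gives
$$\Gamma(y_0,v)=\big(y_0,(1-\kappa+\kappa\bar\zeta)^Kv\big),\qquad v\in\mathcal L_0,\ \|v\|\le\rho.\tag{3.5}$$
Thus $\bar x=(y_0,0)$ is a fixed point. Start at $x_0=(y_0,\rho\mathbf e_0)$. Lemma 2.6 applies with $\psi=2\pi/K$, because $2\pi\kappa<1/2$ and $nK\kappa\psi^2=4\pi^2/80<1/2$. It yields
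$$d_n\gtrsim\rho\kappa\gtrsim\min\Big\{\frac{kR}n,\ \sigma\sqrt{\frac k{n(1+\log k)}}\Big\}.\qquad\square$$

**Corollary 3.1.** *Over all $m$ and all solvable systems (1.1) and starting points with $R,\ell,\sigma\le1$, the supremum of $d_n$ has exact order $(1+\log n)^{-1/2}$. Hence, as $\varepsilon\to0$, the number of sweeps needed to guarantee $d_n\le\varepsilon$ on this class is $\exp(\Theta(\varepsilon^{-2}))$. Both statements remain true for the subclass (1.3) with constant $B_i$.*

*Proof.* Use (3.1) and the third example above with $m\ge n$. $\square$

**Remark 3.1.** For any nonexpansive $\Gamma$ with a fixed point, the averaged iteration $x_{n+1}=(x_n+\Gamma x_n)/2$ has residual $O(R/\sqrt n)$, and Halpern's anchored iteration has residual $O(R/n)$ [12]. By Corollary 3.1, averaging and anchoring, the two devices used in [7], each give an exponential worst-case gain for long systems.

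**Remark 3.2.** Neither structural assumption in (1.1) can be dropped from (3.1).

First let the constraint vary with $i$. Take $B_i=0$ and the lines through $0\in\mathbb R^2$ at the angles $\pi i/m$. On the last line, the sweep is multiplication by $-\cos^m(\pi/m)$.

Next replace $\varphi(y)-\varphi(x)$ by the monotone bifunction $\langle\pi\mathrm ix,y-x\rangle$ on $\mathbb C$, which is allowed in [7]. With $B_i=0$ and $\mu=1/m$, the sweep is multiplication by $(1+\pi\mathrm i/m)^{-m}$.

Both multipliers tend to $-1$, so in neither case does $d_n$ tend to zero uniformly in $m$.

**Theorem 3.3.** *In the setting of Theorem 3.1, suppose that the $B_i$ are constant. Let $0<s<1/2$, and assume that, with indices modulo $m$,*
$$m\mu\Big(\frac1m\sum_{i=1}^m\|B_{i+r}-B_i\|^2\Big)^{1/2}\le\Lambda\Big(\frac rm\Big)^s,\qquad1\le r\le m .$$
*Then $d_n\lesssim_sR/n+\Lambda n^{-s}$ for all $n\ge1$.*

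*Proof.* Here $\ell=0$ and $M=1$. As before, it suffices to prove (3.2) for $\Psi(N)=R/N+\Lambda N^{-s}$, now with $c$ depending on $s$. Put $T=\varepsilon N$ with $0<\varepsilon<1$. If $T^{2s}<1/\varepsilon$, use $d_N\le2R$.

Otherwise, let $L$ be the largest power of two not exceeding $T$. Fix $\tau\in(1,1/(2s))$, and take $K_p=\max\{1,Tp^{-\tau}\}$. Then $K_p\le N$, $K_L\le2$, and
$$\sum_pK_p\,p\lesssim_sT,\qquad\sum_p\frac{K_p^{-2s}}p\lesssim_sT^{-2s}.$$
Lemma 2.4 and Proposition 2.2 give
$$d_N^2\lesssim_s\varepsilon d_0^2+\frac{R^2}{\varepsilon N^2}+T^{-2s}(d_0^2+\Lambda^2)\lesssim\varepsilon d_0^2+\varepsilon^{-1}\Psi(N)^2 .$$
Choose $\varepsilon$ small in terms of $s$. $\square$

We turn to (1.4) and use two classical facts. For $f\in L^2_{\rm loc}$ and $x(0)\in\overline{\operatorname{dom}\varphi}$, there is a unique solution, and $\dot x$ is square integrable on compact subsets of $(0,\infty)$. The distance between two solutions grows by at most the integral of the norm of the difference of their forcing terms [6, Chapter III]. Moreover, the implicit Euler scheme, with $f$ replaced by its averages over the time steps, converges to the solution uniformly on bounded intervals [9]. Below, $\|\cdot\|_2$ is the norm of $L^2(0,1;H)$, and $\bar f=\int_0^1f$.

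**Theorem 3.4.** *Let $\varphi$ be proper, convex and lower semicontinuous, and let $f\in L^2_{\rm loc}(\mathbb R;H)$ be $1$-periodic. Suppose that (1.4) has a $1$-periodic solution $\bar x(\cdot)$. For a solution $x(\cdot)$ and an integer $n\ge1$, put*
$$R=\|x(0)-\bar x(0)\|,\qquad d_n=\sup_{t\ge n}\|x(t+1)-x(t)\|=\|x(n+1)-x(n)\| .$$

(i) *We have*
$$d_n\lesssim\frac Rn+\frac{\|f-\bar f\|_2}{\sqrt{1+\log n}} .$$

(ii) *If $0<s<1/2$ and $\|f(\cdot+h)-f\|_2\le\Lambda h^s$ for $0<h\le1$, then $d_n\lesssim_sR/n+\Lambda n^{-s}$.*

(iii) *For each $n$, each of the following occurs in some finite-dimensional example with $R\le1$:*

- (a) *$\varphi$ is an indicator function, $\|f\|_\infty\le1$, and $d_n\gtrsim(1+\log n)^{-1/2}$.*
- (b) *$\varphi$ is an indicator function, the hypothesis of (ii) holds with $\Lambda=1$ for a prescribed $s$, and $d_n\gtrsim n^{-s}(1+\log n)^{-1/2}$.*
- (c) *$H=\mathbb C^3$, $f(t)=(2\pi(1+\mathrm i)e^{2\pi\mathrm it},0,0)$, and $d_n\gtrsim n^{-1/2}$.*

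*Proof.* For (i) and (ii), let $\eta>0$, and replace $(\varphi,f)$ by
$$\varphi_\eta=\varphi+\frac\eta2\|\cdot\|^2,\qquad f_\eta=f+\eta\bar x .$$
Then $\bar x(\cdot)$ is still a periodic solution. Let $x_\eta$ be the perturbed solution starting at $x(0)$.

Consider (1.1) for $\varphi_\eta$, with $C=H$, $\mu=1/m$ and $B_i=-m\int_{(i-1)/m}^{i/m}f_\eta$. Its sweep is a contraction with ratio at most $(1+\eta)^{-1}$. By the convergence of the Euler scheme, $\Gamma\bar x(0)\to\bar x(0)$ as $m\to\infty$. The fixed point of $\Gamma$ therefore tends to $\bar x(0)$.

By Jensen's inequality, $\sigma\le\|f_\eta-\bar f_\eta\|_2$. In case (ii), the hypothesis of Theorem 3.3 holds with the constant $\Lambda+\eta\|\dot{\bar x}\|_2$. Apply Theorems 3.1 and 3.3 and let $m\to\infty$. This gives the estimates for $x_\eta$. Now $x_\eta$ solves (1.4) with the forcing $f+\eta(\bar x-x_\eta)$, and $\|\bar x(t)-x_\eta(t)\|\le R$. Hence $\|x_\eta(t)-x(t)\|\le\eta Rt$, and we let $\eta\to0$.

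For (a) and (b), we may assume that $n\ge8$, since $d_n$ is nonincreasing. Take the third example of Theorem 3.2 with $R=1$ and $k=n$. Let $f$ take the values $2KF_1,2KF_1',\dots,2KF_K'$ on consecutive intervals of length $1/(2K)$. As in (3.4), $\|f\|_\infty\le\sigma$. Formula (3.5) holds for every multiple $m$ of $2K$, so it also holds for the period map of (1.4). Thus, for $0<\sigma\le1$,
$$d_n\gtrsim\sigma(1+\log n)^{-1/2}.$$
The choice $\sigma=1$ proves (a). Since $f$ has at most $n$ jumps per period,
$$\|f(\cdot+h)-f\|_2\le2\sigma\min\{1,nh\}^{1/2}\le2\sigma(nh)^s .$$
The choice $\sigma=n^{-s}/2$ proves (b).

For (c), we work with period $2\pi$ and forcing $(f_0,0,0)$, where $f_0(t)=(1+\mathrm i)e^{\mathrm it}$. Rescaling time then gives the statement. Put $\varepsilon=1/(10\sqrt n)$ and
$$\varphi(y,v,w)=\tfrac12|y|^2+\tfrac{\varepsilon^2}2|v|^2+\varepsilon|w-yv| .$$
This function is the maximum, over $|\lambda|\le\varepsilon$, of the convex quadratic functions
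$$\tfrac12|y|^2+\tfrac{\varepsilon^2}2|v|^2+\operatorname{Re}\big(\bar\lambda(w-yv)\big).$$
So $\varphi$ is convex. On the surface $w=yv$, the gradient of each of these functions is a subgradient of $\varphi$. A curve on this surface is therefore a solution provided that
$$\dot y=f_0-y+\lambda\bar v,\qquad\dot v=-\varepsilon^2v+\lambda\bar y,\qquad\dot w=-\lambda,\qquad|\lambda|\le\varepsilon.\tag{3.6}$$
In particular, $(e^{\mathrm it},0,0)$ is a periodic solution.

Solve the first two equations of (3.6) with $y(0)=1$, $v(0)=\varepsilon/3$ and
$$\lambda=\frac{v\,\big((1+\varepsilon^2)y-f_0\big)}{1+|y|^2+|v|^2}.$$
This choice makes $w=yv$ satisfy the third equation, and $|\lambda|\le2|v|$. Eliminating $\lambda$ gives
$$(1+|y|^2)\,\dot v=-(\varepsilon^2+\bar y\dot y)\,v .$$
Consequently,
$$\frac d{dt}\log\big(|v|^2(1+|y|^2)\big)=-\frac{2\varepsilon^2}{1+|y|^2},\qquad\frac d{dt}\arg v=-\frac{\operatorname{Im}(\bar y\dot y)}{1+|y|^2}.\tag{3.7}$$
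The first identity gives $|v|\le\varepsilon/2$, and hence $|\lambda|\le\varepsilon$. The function $\chi=y-e^{\mathrm it}$ satisfies $\dot\chi+\chi=\lambda\bar v$ and $\chi(0)=0$. Thus $|\chi|\le\varepsilon^2/2$ and $|\dot\chi|\le\varepsilon^2$, and the solution is global.

By (3.7), $|v(2\pi n)|\gtrsim\varepsilon$, and the derivative of $\arg v$ lies in $[-0.52,-0.48]$. During each period, $v$ therefore turns through an angle between $0.96\pi$ and $1.04\pi$. It follows that
$$d_n\ge|v(2\pi(n+1))-v(2\pi n)|\ge|v(2\pi n)|\gtrsim n^{-1/2}.\qquad\square$$

## References

[1] C. Badea, D. Seifert, *Ritt operators and convergence in the method of alternating projections*, J. Approx. Theory, **205**(2016), 133-148.

[2] J.-B. Baillon, P.L. Combettes, R. Cominetti, *There is no variational characterization of the cycles in the method of periodic projections*, J. Funct. Anal., **262**(2012), 400-408.

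[3] J.-B. Baillon, G. Haddad, *Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones*, Israel J. Math., **26**(1977), 137-150.

[4] J.-B. Baillon, A. Haraux, *Comportement à l'infini pour les équations d'évolution avec forcing périodique*, Arch. Rational Mech. Anal., **67**(1977), 101-109.

[5] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[6] H. Brezis, *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[7] L.-C. Ceng, Q.H. Ansari, S. Schaible, J.-C. Yao, *Iterative methods for generalized equilibrium problems, systems of general generalized equilibrium problems and fixed point problems for nonexpansive mappings in Hilbert spaces*, Fixed Point Theory, **12**(2011), No. 2, 293-308.

[8] L.-C. Ceng, C.-Y. Wang, J.-C. Yao, *Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities*, Math. Meth. Oper. Research, **67**(2008), 375-390.

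[9] M.G. Crandall, L.C. Evans, *On the relation of the operator ∂/∂s + ∂/∂τ to evolution governed by accretive operators*, Israel J. Math., **21**(1975), 261-278.

[10] B. Delyon, F. Delyon, *Generalization of von Neumann's spectral sets and integral representation of operators*, Bull. Soc. Math. France, **127**(1999), 25-41.

[11] P. Krejčí, *Hysteresis, Convexity and Dissipation in Hyperbolic Equations*, Gakkōtosho, Tokyo, 1996.

[12] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett., **15**(2021), 405-418.

[13] J.-J. Moreau, *Evolution problem associated with a moving convex set in a Hilbert space*, J. Differential Equations, **26**(1977), 347-374.

[14] S. Reich, R. Zalas, *Polynomial estimates for the method of cyclic projections in Hilbert spaces*, arXiv:2205.13843.

[15] G. Savaré, *Weak solutions and maximal regularity for abstract evolution inequalities*, Adv. Math. Sci. Appl., **6**(1996), 377-418.

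[16] W. Swartworth, D. Needell, R. Ward, M. Kong, H. Jeong, *Nearly optimal bounds for cyclic forgetting*, Advances in Neural Information Processing Systems, **36**(2023).
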